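\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=magenta,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\SCLdim}{\mathrm{SC\text{-}Ldim}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rc}{\mathsf{c}}

\title{Verifying with Imperfect Experts:\\ The Agnostic Soundness--Completeness Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
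A learned chain-of-thought verifier can fail by passing a faulty step (a soundness mistake) or by flagging a good one (a completeness mistake). Balcan, Blum, Fragkia, Li and Sharma determined the best online tradeoff between the two for deterministic learners, assuming that some verifier in the class reproduces every label. They asked what can be guaranteed without this assumption.

We answer this question for every verifier class. Suppose that some verifier in the class makes at most $a$ soundness and $b$ completeness mistakes. For each $k$ we give a deterministic learner with at most $(1+\varepsilon)(k+a)$ soundness mistakes and
\[
O_\varepsilon\Bigl(a+b+\Bigl(1+\frac{b}{k+1}\Bigr)D_b(k)\Bigr)
\]
mistakes in total. For prefix verification, $D_b(k)$ is the noiseless soundness-completeness Littlestone dimension. For full traces, it is a variant that allows an error to be reported late. The soundness guarantee does not depend on $b$. We prove a lower bound for each class that matches this tradeoff up to constant factors in both coordinates, and that also holds for randomized learners.

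We then determine, up to a universal constant, the optimal regret of prefix verification under linear costs. We also show that noise breaks the equivalence between prefix and full-trace verification. Finally, we show that a misspecified verifier class can still amplify a weak generator, with a rate of wrong answers controlled by the soundness misspecification alone.
\end{abstract}

\section{Introduction}

Step-level verifiers are used to filter and guide the reasoning of language models. A generator adapts to the verifier that it is paired with, so the traces that the verifier sees need not follow any fixed distribution. Balcan, Blum, Fragkia, Li and Sharma~\cite{BBFLS} therefore treat verification as an online learning problem. Their main theorem says that a deterministic learner allowed $k$ soundness mistakes has optimal total mistake bound $\SCLdim(H,k)$, a combinatorial dimension of the verifier class $H$. They use such learners to turn weak generators into reliable ones. Soundness mistakes then become wrong answers, while completeness mistakes become only abstentions.

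These guarantees require that some member of $H$ agree with the expert on every example. One mislabeled step can remove the target from the version space, after which nothing is promised. Standard agnostic learners tolerate such labels, but they bound only the total number of mistakes. This loses the distinction on which the application rests. For example, the best available verifier may be cautious: it never passes a faulty step, but rejects many good ones. A bound on total mistakes allows the learner to replace each of those harmless rejections by a false acceptance.

Agnostic guarantees that keep the two kinds of mistakes apart were posed as an open problem in~\cite{BBFLS}. In this paper we determine the agnostic tradeoff, class by class, up to constant factors.

\subsection{Main Contributions}

{\bf The frontier without realizability.} We measure the failure of realizability by two numbers, the soundness mistakes $a$ and the completeness mistakes $b$ of a comparator in $H$.

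\begin{center}
\emph{(a) Can the learner's soundness be made independent of $b$, and at what price?}
\end{center}

It can (Theorem~\ref{thm:main}). The comparator's soundness mistakes are added to the learner's soundness budget, up to a factor $1+\varepsilon$. Its completeness mistakes leave that budget alone, and multiply the dimension term of the total mistake bound by $1+b/(k+1)$. This factor is necessary for every class. The constant in our upper bound is $e^{O(1/\varepsilon)}$, and this dependence is also necessary (Proposition~\ref{prop:slack}).

{\bf Optimal regret under linear costs.}

\begin{center}
\emph{(b) What is the best possible regret when the two kinds of mistakes have different prices?}
\end{center}

For prefix verification we give a formula that is correct up to a universal constant for every class, every price ratio and every bound on the comparator's cost (Theorem~\ref{thm:regret}). The regret can be polynomially larger than the sum of the realizable cost and the usual square-root term.

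{\bf Amplification with a misspecified class.}

\begin{center}
\emph{(c) Can a weak generator be amplified when no verifier in the class is perfect?}
\end{center}

Suppose that some verifier is unsound on an $\eta_s$ fraction of the problems and incomplete on an $\eta_c$ fraction. We learn a system whose rate of wrong answers can be brought down to $O(\eta_s)$, with $O(\eta_s+\eta_c)$ additional abstentions (Theorem~\ref{thm:amplify}).

\subsection{Related Work}

The closest work is~\cite{BBFLS}, from which we take the verification models, the mistake trees and the generator wrapper. For binary labels, an optimal algorithm under general constraints on false positives and false negatives goes back to Helmbold, Littlestone and Long~\cite{HLL}. The difficult trees of~\cite{BBFLS} are modeled on those for learning with abstention~\cite{SZB,ZC}. Zhang and Chaudhuri~\cite{ZC} also study a non-realizable version of the abstention problem. It has a single noise parameter, and they exhibit classes for which the mistake budget must be at least that parameter. In our problem only one of the two kinds of noise has to be paid for from the budget.

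When all mistakes cost the same, the optimal regret over $T$ rounds is $\Theta(\sqrt{dT})$, where $d\le T$ is the Littlestone dimension~\cite{Lit,BPS,ABDMNY}. Ashkezari and Ben-David~\cite{AB} recently extended this to arbitrary label spaces. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM}, improving on Auer and Long~\cite{AL}, showed that the optimal expected mistake bound for binary labels is $j+\Theta(\sqrt{jd}+d)$ when the comparator makes at most $j$ mistakes. These results do not limit soundness mistakes separately. We use the upper bound of~\cite{FHMM} in one regime of Theorem~\ref{thm:regret}.

Our algorithm has several familiar ingredients. Weighted voting~\cite{LW} over copies of a realizable learner appears in~\cite{CFHW,AL,BPS}, and biased votes appear, for instance, in~\cite{ABY}. The idea of tracking the total mass of many lazily updated copies underlies the fractional covers of~\cite{ABDMNY,AB}. We apply it to one kind of mistake only. The new results are the two-parameter tradeoff that this gives and its optimality for each class.

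\subsection{Structure of the Paper}

Section~\ref{sec:overview} defines the model and states the results. Section~\ref{sec:online} proves the online results and gives examples. Section~\ref{sec:amplify} treats generators, and Section~\ref{sec:conclusion} lists open questions.

\section{Technical Overview}\label{sec:overview}

\subsection{Formal Definition of Agnostic Verification}

{\bf Two verification models.} Let $X$ be a set of problems, $\Sigma$ a set of reasoning steps and $L$ the trace length. A verifier assigns $\yes$ or $\no$ to each prefix $(x,\tau_{1:i})$. We treat two models together by viewing $H$ as a set of functions from an instance set $Z$ to a finite ordered label set $Y$.
\begin{itemize}
\item In \emph{chain-of-thought verification}, $Z=X\times\Sigma^L$ and $Y=\{1<\dots<L<\infty\}$. The value $h(z)$ is the first step that $h$ rejects, or $\infty$ if there is none.
\item In \emph{prefix verification}, $Z=X\times\Sigma^{\le L}$ and $Y=\{\no<\yes\}$. Any prefix may be presented, as in the trees that define $\SCLdim$. There is no promise that its earlier steps are correct.
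\end{itemize}
We assume throughout that $H$ contains at least two distinct functions.

{\bf Mistakes and noise.} In each round the learner sees $z\in Z$, predicts $\hat y\in Y$ and then receives a label $y\in Y$. It makes a \emph{soundness mistake} if $\hat y>y$ and a \emph{completeness mistake} if $\hat y<y$. The same terms apply to $h\in H$, with $h(z)$ in place of $\hat y$.

\begin{definition}
A labeled sequence is \emph{$(a,b)$-realizable} if some $h\in H$ makes at most $a$ soundness mistakes and at most $b$ completeness mistakes on it. For real $j\ge0$, let $M(j;a,b)$ be the least $m$ such that some deterministic learner makes at most $j$ soundness mistakes and at most $m$ mistakes in total on every $(a,b)$-realizable sequence. It is $\infty$ if there is no such $m$. Let $M^{\mathrm{rand}}(j;a,b)$ be the corresponding infimum for randomized learners, with both counts taken in expectation on each fixed sequence.
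\end{definition}

The labels are otherwise arbitrary, and a repeated instance may receive different labels. The main theorem of~\cite{BBFLS} concerns $M(k;0,0)$.

\subsection{Agnostic Verification with a Soundness Mistake Budget}

{\bf Records and trees.} A \emph{record} is a triple $(z,y,\rs)$ or $(z,y,\rc)$, that is, a labeled example tagged with a type of mistake. For a finite sequence $u$ of records, $s(u)$ and $c(u)$ count the records of each type.

A \emph{mistake tree} is a finite binary tree in which each internal node carries a triple $(z,y^-,y^+)$ with $y^-<y^+$ and has two outgoing edges. The \emph{straight} edge carries the record $(z,y^-,\rs)$ and the \emph{curvy} edge carries $(z,y^+,\rc)$. Following~\cite{ZC,BBFLS}, the tree is \emph{$(k,m)$-difficult} if each root-to-leaf path has more than $k$ straight edges or at least $m$ edges. For a nonempty prefix-closed family $\cP$ of record sequences, let
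\[
\dim(\cP,k)=\sup\{m:\text{some $(k,m)$-difficult tree has all its root-to-leaf paths in }\cP\}.
\]

\begin{definition}\label{def:D}
A verifier $h$ \emph{explains} the record $(z,y,\rc)$ if $h(z)=y$, and the record $(z,y,\rs)$ if $h(z)\le y$. Let $\cP_b$ consist of the sequences whose records are all explained by a single $h\in H$, with at most $b$ of the inequalities strict. Define
\[
D_b(k)=\dim(\cP_b,k).
\]
\end{definition}

A strict inequality describes an expert who rightly rejects a trace but overlooks its first error. With two labels this cannot happen on an edge of a tree. Hence in prefix verification
\[
D_b(k)=\SCLdim(H,k)\qquad\text{for every }b.
\]
In both models $D_0(k)=M(k;0,0)$, by Proposition~\ref{prop:exact} below. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k,a,b\ge0$ be integers, let $\varepsilon\in(0,1]$, and put
\[
\Phi(k)=a+b+\Bigl(1+\frac{b}{k+1}\Bigr)D_b(k).
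\]
The following hold for every class $H$, in both verification models.
\begin{enumerate}
\item[(a)] $M\bigl((1+\varepsilon)(k+a);a,b\bigr)\le K_\varepsilon\,\Phi(k)$, where $K_\varepsilon=e^{O(1/\varepsilon)}$ depends only on $\varepsilon$.
\item[(b)] $M(k;a,b)\ge\Phi(k)/8$. If $H$ does not contain the constant function $\min Y$, which rejects everything at once, then moreover
\[
M(k+a;a,b)\ge\Phi(k)/8\qquad\text{and}\qquad M(j;a,b)=\infty\quad\text{for }j<a.
\]
\item[(c)] $M^{\mathrm{rand}}(j;a,b)\ge\frac{\varepsilon}{2}\,M\bigl((1+\varepsilon)j;a,b\bigr)$ for every real $j\ge0$.
\end{enumerate}
\end{theorem}

{\bf What does noise do to the frontier?} Taking $\varepsilon=1/3$ gives, for every class and every integer budget $j\ge2a$,
\[
\Phi(j)/8\;\le\;M(j;a,b)\;\le\;K_{1/3}\,\Phi(\lfloor j/4\rfloor).
\]
For example, the class of all binary functions on $d$ points has $D_b(k)=d$ for all $k$. Its noiseless frontier is flat, while its noisy frontier is $\Theta\bigl(a+b+d+bd/(j+1)\bigr)$.

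{\bf Algorithmic approach.} We keep weighted copies of a learner for the game defined by $\cP_b$, and we reject a step as soon as a small fraction of the weight does. After a soundness mistake, each copy that erred is penalized heavily and split in two. One part believes the label and the other ignores it. After a completeness mistake, only a fraction $p$ of each erring copy believes the label, and the penalty is slight.

{\bf Proof overview.} A misleading positive label corrupts only a $p$ fraction of the copies that are still consistent with the comparator. With $p$ of order $(k+a+1)/b$, all $b$ such labels together do about as much damage as the soundness budget already allows. The price is that learning from completeness mistakes slows down by a factor $1/p$.

The lower bound shows that this slowdown is forced. The adversary repeats each node of a difficult tree about $b/(k+1)$ times with the higher label. If the learner starts to believe that label, the adversary switches to the lower one and charges the earlier repetitions to noise.

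\subsection{Agnostic Verification with a Linear Cost Objective}

In prefix verification, let a completeness mistake cost $1$ and a soundness mistake cost $\lambda\ge1$. Any two positive prices reduce to this case by scaling and, if necessary, exchanging the labels. For an integer $\ell\ge0$, consider the sequences on which the best $h\in H$ has cost at most $\ell$. Let $\Reg(\ell)$ be the minimax value, over randomized learners and these sequences, of the learner's expected cost minus the cost of the best $h$.

\begin{theorem}\label{thm:regret}
For every class $H$ of prefix verifiers, every $\lambda\ge1$ and every integer $\ell\ge0$,
\[
\Reg(\ell)=\Theta(\rho),\qquad\text{where}\quad
\rho=\min_{k\ge0}\Bigl\{\lambda k+\Bigl(1+\frac{\ell}{k+1}\Bigr)\SCLdim(H,k)\Bigr\}.
\]
The minimum is over integers, and the implied constants are universal.
\end{theorem}

At $\ell=0$ this recovers, up to constants, the optimal realizable cost found in~\cite{BBFLS}. At $\lambda=1$ it gives the rate $\sqrt{\ell d}+d$ of~\cite{FHMM}, where $d=\Ldim(H)$.

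One might expect the general answer to be the realizable cost plus $\sqrt{\lambda\ell d}$, but it can be much larger. Take the $n$ verifiers that each reject one of $n$ points, with $\ell=n$ and $\lambda=n^2$. Here $d=1$, and both $\SCLdim(H,0)$ and the realizable cost equal $n-1$~\cite{BBFLS}. The proposed sum is $O(n^{3/2})$, while $\rho=n^2-1$.

\subsection{Improving Weak Generators with a Misspecified Class}

Our main inequality is linear in $a$ and $b$, so it can be averaged over random problems. In Section~\ref{sec:amplify} we combine it with the training scheme of~\cite{BBFLS}. For targets $\epsilon_s\ge\eta_s$ and $\epsilon_c\ge\max\{\epsilon_s,\eta_c\}$, we obtain wrong answers at rate $O(\epsilon_s)$ and additional abstentions at rate $O(\epsilon_c)$ from
\[
\frac{k}{\epsilon_s}+\Bigl(1+\frac{\eta_c}{\epsilon_s}\Bigr)\frac{\SCLdim(H,k)}{\epsilon_c}
\]
training problems.

\section{Agnostic Online Verification}\label{sec:online}

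\subsection{Warm-up: An Exact Characterization by Trees}

We first turn a finite dimension into a prediction rule. The argument is in the style of the Standard Optimal Algorithm and its variants~\cite{Lit,HLL,ZC,FHMM,BBFLS}, adapted to ordered labels.

A \emph{rule} $A$ maps each record sequence $u$ to a predictor $A(u):Z\to Y$. An \emph{$A$-run} is a sequence of records that are mistakes of $A$ of the stated type. That is, the empty sequence is a run, and a run $u$ extends to $u\circ(z,y,\rs)$ when $A(u)(z)>y$ and to $u\circ(z,y,\rc)$ when $A(u)(z)<y$.

\begin{lemma}\label{lem:rule}
If $\dim(\cP,k)=m<\infty$, there is a rule $A$ such that every $A$-run $u\in\cP$ has $s(u)\le k$ and $s(u)+c(u)\le m$.
\end{lemma}

\begin{proof}
For $u\in\cP$ and an integer $j\ge-1$, let $V(u,j)=\dim(\{\pi:u\circ\pi\in\cP\},j)$. The tree with one leaf shows that $V(u,j)\ge0$ and $V(u,-1)=\infty$. Put $V(u,j)=-\infty$ for $u\notin\cP$.

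Suppose that $u\in\cP$, that $j=k-s(u)\ge0$ and that $v=V(u,j)$ is finite. Let $A(u)(z)$ be the least label $\hat y$ with
\begin{equation}\label{eq:rule}
V\bigl(u\circ(z,\hat y,\rs),j-1\bigr)\ge v,
\end{equation}
or $\hat y=\max Y$ if there is none. On all other sequences define $A$ arbitrarily.

If $y<\hat y$, then $V(u\circ(z,y,\rs),j-1)<v$ by the choice of $\hat y$. If $y>\hat y$, then \eqref{eq:rule} holds, and we claim that $V(u\circ(z,y,\rc),j)<v$. Otherwise we could place a $(j-1,v)$-difficult tree below the straight edge of the node $(z,\hat y,y)$ and a $(j,v)$-difficult tree below its curvy edge. This would give $V(u,j)\ge v+1$.

Along a run in $\cP$, the integer $V(u,k-s(u))$ therefore starts at $m$, drops with every record and stays nonnegative. So the run has at most $m$ records. Since the value stays finite, $k-s(u)$ never reaches $-1$.
\end{proof}

\begin{proposition}\label{prop:exact}
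Let $\mathcal Q_{a,b}$ be the family of record sequences whose labeled examples form an $(a,b)$-realizable sequence. For every integer $k\ge0$, we have $M(k;a,b)=\dim(\mathcal Q_{a,b},k)$. In particular, $M(k;0,0)=D_0(k)$.
\end{proposition}

\begin{proof}
For the upper bound, take the rule $A$ of Lemma~\ref{lem:rule} and predict with $A(u)$, where $u$ records the learner's mistakes so far. On an $(a,b)$-realizable sequence, $u$ is an $A$-run in $\mathcal Q_{a,b}$.

For the lower bound, walk down a $(k,m)$-difficult tree with paths in $\mathcal Q_{a,b}$. At the node $(z,y^-,y^+)$, present $z$. If $\hat y>y^-$, reveal $y^-$ and take the straight edge. Otherwise reveal $y^+$ and take the curvy edge. Each round is a mistake of the recorded type, so a learner that respects the budget makes at least $m$ mistakes. Finally, $\mathcal Q_{0,0}=\cP_0$.
\end{proof}

At $a=b=0$ this gives the realizable characterization directly on full traces. It does not need the universally rejected step used by the reduction in~\cite{BBFLS}. For positive $a$ and $b$, however, it says nothing about how the optimum grows with the noise. That is the content of Theorem~\ref{thm:main}.

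\subsection{The Upper Bound}

\begin{algo}[Biased vote with lazy completeness updates]\label{alg:main}
The inputs are a rule $A$ and parameters $\beta\in(0,1/3)$, $p\in(0,1/2]$ and $q\in[1/2,1)$. Maintain finitely many positive weights $w(u)$ on $A$-runs, with total $W$. Initially the empty run has weight $1$. On instance $z$:
\begin{enumerate}
\item Predict the least $\hat y$ such that the runs with $A(u)(z)\le\hat y$ have weight at least $\beta W$. Receive $y$.
\item If $y<\hat y$, replace the weight of each run $u$ with $A(u)(z)>y$ by
\[
\beta\,w(u)\ \text{ on }u\qquad\text{and}\qquad\beta\,w(u)\ \text{ on }u\circ(z,y,\rs).
\]
\item If $y>\hat y$, replace the weight of each run $u$ with $A(u)(z)<y$ by
\[
(1-p)\,w(u)\ \text{ on }u\qquad\text{and}\qquad pq\,w(u)\ \text{ on }u\circ(z,y,\rc).
\]
\end{enumerate}
The replacements are simultaneous, and weights placed on the same run are added. All other weights are kept.
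\end{algo}

\begin{lemma}\label{lem:master}
Suppose that every $A$-run $u\in\cP_b$ has $s(u)\le k$ and $s(u)+c(u)\le m$. Let $S$ and $C$ be the numbers of soundness and completeness mistakes of Algorithm~\ref{alg:main} on an $(a,b)$-realizable sequence. Then
\begin{equation}\label{eq:master}
S\ln\frac1{3\beta}+\beta p(1-q)\,C\;\le\;\bigl(\min\{k,m\}+a\bigr)\ln\frac1\beta+2m(1-q)+2bp .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The total weight decreases.} On a soundness mistake, the runs with $A(u)(z)\le y$ have weight less than $\beta W$, by minimality of $\hat y$. The remaining weight is multiplied by $2\beta$. So the new total is at most $3\beta W$. On a completeness mistake, the runs with $A(u)(z)<y$ have weight at least $\beta W$, and this weight is multiplied by $1-p(1-q)$. At the end of the sequence, therefore,
\begin{equation}\label{eq:Wup}
W\le(3\beta)^S\,e^{-\beta p(1-q)C}.
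\end{equation}

\emph{Enough weight survives.} Let $h$ witness $(a,b)$-realizability. Call a run \emph{clean} if $h$ explains all its records, and let
\[
\Psi=\sum_{u\text{ clean}}w(u)\,\beta^{-s(u)}q^{-c(u)}.
\]
Initially $\Psi=1$. Consider a round in which the algorithm errs. Let $e$ be the record of that round, and let $\psi$ be the contribution to $\Psi$ of a clean run whose weight is replaced.
\begin{itemize}
\item Suppose that $h$ explains $e$. Then both resulting runs are clean. They contribute $\beta\psi+\psi$ if $e$ has type $\rs$, and $(1-p)\psi+p\psi$ if $e$ has type $\rc$. So $\Psi$ does not decrease.
\item Suppose that $e$ has type $\rs$ and is not explained. Then $h(z)>y$. The weight left on $u$ contributes $\beta\psi$, so $\Psi$ is multiplied by at least $\beta$.
\item Suppose that $e$ has type $\rc$ and is not explained. Then $h(z)\ne y$. The weight left on $u$ contributes $(1-p)\psi$, so $\Psi$ is multiplied by at least $1-p\ge\beta$.
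\end{itemize}
Thus $\Psi$ can decrease only when $h$ errs. It is multiplied by at least $\beta$ on each soundness mistake of $h$, and by at least $1-p$ on each completeness mistake of $h$. At the end, $\Psi\ge\beta^a(1-p)^b$.

The records of a run with positive weight come from distinct rounds. If the run is clean, each strict inequality $h(z)<y$ in it is a completeness mistake of $h$, so the run lies in $\cP_b$. It therefore has $s(u)\le\min\{k,m\}$ and $c(u)\le m$. Hence
\begin{equation}\label{eq:Wlow}
W\ge\beta^{\min\{k,m\}}q^m\,\Psi\ge\beta^{\min\{k,m\}+a}\,q^m(1-p)^b.
\end{equation}
Compare \eqref{eq:Wup} with \eqref{eq:Wlow}, take logarithms, and use $-\ln(1-x)\le2x$ for $x\in[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $m=D_b(k)$ is finite. Let $A$ be the rule that Lemma~\ref{lem:rule} gives for $\cP_b$. Put $n=k+a+1$ and run Algorithm~\ref{alg:main} with
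\[
\beta=\frac{e^{-8/\varepsilon}}3,\qquad p=\frac{n}{2(b+n)},\qquad 1-q=\frac{n}{2(m+n)}.
\]
Write $\Lambda=\ln(1/\beta)=8/\varepsilon+\ln3$.

\emph{Soundness mistakes.} The last two terms of \eqref{eq:master} are each at most $n$. So $8S/\varepsilon\le(k+a)\Lambda+2n$, which gives
\[
S\le k+a+\frac{\varepsilon}{8}(2+\ln3)\,n<k+a+\frac{\varepsilon n}2.
\]
If $k+a\ge1$, then $n\le2(k+a)$ and so $S\le(1+\varepsilon)(k+a)$. If $k+a=0$, then $S<1/2$ and so $S=0$.

\emph{Total mistakes.} The left side of \eqref{eq:master} is at least $\beta p(1-q)(S+C)$. Since $k,a\le n$, we have
\[
\min\{k,m\}\le\frac{2mn}{m+n}=4m(1-q)\qquad\text{and}\qquad\frac{a}{1-q}=\frac{2a(m+n)}n\le2(m+a).
\]
Dividing \eqref{eq:master} by $p(1-q)$ now gives
\begin{align*}
\beta(S+C)&\le2\Bigl(1+\frac bn\Bigr)\bigl(\Lambda(6m+2a)+2m\bigr)+4b\Bigl(1+\frac mn\Bigr)\\
&\le20\Lambda\Bigl(a+b+\Bigl(1+\frac bn\Bigr)m\Bigr),
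\end{align*}
where we used $\Lambda\ge1$ and $ab/n\le b$. As $n\ge k+1$, the claim holds with $K_\varepsilon=20\Lambda/\beta$.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider a deterministic learner that makes at most $B<\infty$ mistakes on every $(a,b)$-realizable sequence, and at most $k$ soundness mistakes on every $(0,b)$-realizable sequence. We show that $\Phi(k)\le8B$, which implies the first claim.

\emph{Step 1: $B\ge\max\{a,b\}$.} Choose $z$ and $h,h'\in H$ with $h(z)<h'(z)$. Present $z$ repeatedly, each time with a label from $\{h(z),h'(z)\}$ that differs from the prediction. The first $b$ rounds are $(0,b)$-realizable by $h$, and the first $a$ rounds are $(a,0)$-realizable by $h'$. Every round is a mistake.

\emph{Step 2: repeating the nodes of a tree.} Let $r=\max\{1,\lfloor b/(k+1)\rfloor\}$, and take a $(k,m)$-difficult tree with paths in $\cP_b$. Start at the root. At the node $(z,y^-,y^+)$, present $z$ up to $r$ times, as follows.
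\begin{itemize}
\item If $\hat y\le y^-$, reveal $y^+$. This is a completeness mistake. After $r$ such rounds, take the curvy edge.
\item If $\hat y>y^-$, reveal $y^-$. This is a soundness mistake. Take the straight edge immediately.
\end{itemize}
Stop at a leaf, or just after the $(k+1)$st straight edge. The traversed path lies in $\cP_b$. Let $h$ be a witness for this.

At a node left by its curvy edge, $h(z)=y^+$, so $h$ makes no mistake. At a node left by its straight edge, $h(z)\le y^-$, so $h$ makes no soundness mistake. If $r=1$, the completeness mistakes of $h$ are the strict inequalities in Definition~\ref{def:D}, of which there are at most $b$. If $r\ge2$, there are at most $(k+1)r\le b$ of them. In both cases the sequence is $(0,b)$-realizable.

The learner therefore makes at most $k$ soundness mistakes, and the path ends at a leaf after at least $m$ edges. If $r=1$, then $B\ge m$. If $r\ge2$, then by Step~1,
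\[
B\ge r(m-k)\ge rm-b\ge rm-B.
\]
Taking the supremum over trees gives $rD_b(k)\le2B$. Since $1+b/(k+1)\le r+2\le3r$, we conclude that $\Phi(k)\le B+B+6B$.

\emph{Step 3: using up $a$ units of the budget.} Now suppose that $H$ does not contain the constant $\min Y$. Consider a learner with soundness budget $j$ and a finite mistake bound on $(a,b)$-realizable sequences. Take any $(0,b)$-realizable sequence, possibly empty, with witness $h$. Choose $z$ with $h(z)>\min Y$, and extend the sequence by copies of $z$. Reveal $h(z)$ when the prediction is $\min Y$, and reveal $\min Y$ otherwise. Stop once the second case has occurred $a$ times.

The extended sequence remains $(a,b)$-realizable and each added round is a mistake, so the process does stop. It adds $a$ soundness mistakes. The learner thus makes at most $j-a$ soundness mistakes on every $(0,b)$-realizable sequence. For $j<a$ this is impossible. For $j=k+a$, Steps~1 and~2 apply.
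\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix a randomized learner. Given the past labeled examples and the current instance, let $\hat Y$ be its prediction, viewed as a random variable over all of its internal randomness. Put $\theta=\varepsilon/(1+\varepsilon)\le1/2$. Define a deterministic learner that predicts the least $\hat y$ with $\Pr[\hat Y\le\hat y]\ge\theta$.

If $y<\hat y$, then $\Pr[\hat Y>y]>1-\theta$. If $y>\hat y$, then $\Pr[\hat Y<y]\ge\theta$. Summing over rounds, the mistake counts $S',C'$ of the deterministic learner and $S,C$ of the randomized learner satisfy, on every sequence,
\begin{equation}\label{eq:round}
S'\le(1+\varepsilon)\,\E S\qquad\text{and}\qquad C'\le\frac{1+\varepsilon}{\varepsilon}\,\E C.
\end{equation}
Both factors are at most $2/\varepsilon$, and the claim follows.
\end{proof}

\subsection{Examples: Slack in the Budget and Late Error Reports}

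\subsubsection{The dependence on $\varepsilon$}

The slack in Theorem~\ref{thm:main}(a) cannot be removed, and $K_\varepsilon$ has the right form.

\begin{proposition}\label{prop:slack}
For each $j\ge1$ there is a class with $L=1$ such that $D_0(j)\le j$ and $M(2j;j,0)\ge\binom{2j}{j}$. Hence the best constant in Theorem~\ref{thm:main}(a) is $e^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
The instances are the integers together with the $j$-element sets of integers. For each such set $U$, the verifier $h_U$ rejects the elements of $U$ and the instance $U$, and accepts everything else.

Without noise, consider the learner that rejects only when all consistent verifiers do. Each of its mistakes reveals $U$ or a new element of $U$, and it makes none once $U$ is known. So $D_0(j)\le j$.

Now take a learner with soundness budget $2j$ and a finite mistake bound on $(j,0)$-realizable sequences. Present fresh integers, always contradicting the prediction, until a set $N$ of $2j$ integers has been labeled $\no$. At each point the sequence is $(j,0)$-realizable: put into $U$ as many of the rejected integers as possible, and complete it with unseen ones. So this phase ends, and the budget is then spent.

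Next present all but one of the $j$-subsets of $N$, each with label $\yes$. The omitted subset witnesses $(j,0)$-realizability. The learner must reject each presented set $U$, because the label $\no$ would also be $(j,0)$-realizable at that moment, through $h_U$. It thus makes at least $2j+\binom{2j}j-1$ mistakes.

For $k=a=j$ and $b=0$ we have $\Phi(k)\le2j$. If $\varepsilon<1/(2j)$, the budget $(1+\varepsilon)2j$ allows only $2j$ soundness mistakes. Any valid constant is therefore at least $\binom{2j}j/(2j)$.
\end{proof}

\subsubsection{Full traces are harder than prefixes}

Without noise, the two models are shown in~\cite{BBFLS} to have the same mistake bounds under a mild condition. With noise they can differ by a factor of order $L$, even when their noiseless bounds agree. This is why Theorem~\ref{thm:main} uses $D_b$ rather than $D_0$.

\begin{proposition}\label{prop:late}
Let $k\ge1$, $r\ge2$, $L=r^k$ and $b\ge k+1$. There is a verifier class with $D_0(k)=1$ in both models, for which
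\[
M(k;0,b)=O(b)\ \text{ on prefixes},\qquad M(k;0,b)\ge\frac{b\,(L^{1/k}-1)}{8(k+1)}\ \text{ on full traces}.
\]
\end{proposition}

\begin{proof}
Take one problem statement and $|\Sigma|=r^{k+1}$. For $\sigma\in\Sigma$, let $h_\sigma$ reject exactly the prefixes that end in $\sigma$. Without noise, a learner that accepts everything identifies $\sigma$ at its first mistake. So $D_0(k)=D_0(1)=1$ in both models. On prefixes, Theorem~\ref{thm:main}(a) with $\varepsilon=1/2$ gives $M(k;0,b)\le M(1;0,b)=O(b)$.

For full traces, we define a tree $\mathcal T(B)$ for each $B\subseteq\Sigma$ of size $r^i$, where $0\le i\le k+1$. For $i=0$ it is a leaf. Otherwise split $B$ into equal parts $B_1,\dots,B_r$. Each part has size at most $L$, so there is a trace $z_t$ whose set of steps is exactly $B_t$. Join the nodes $(z_t,L,\infty)$, for $t=1,\dots,r-1$, by a chain of curvy edges ending in a leaf. Attach $\mathcal T(B_t)$ below the straight edge of the $t$th node.

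By induction, each path of $\mathcal T(B)$ is explained by some $h_\sigma$ with $\sigma\in B$. For the path with no straight edge, take $\sigma\in B_r$. Also by induction, each path has at most $i$ straight edges, and a path with fewer than $i$ traverses a whole chain of $r-1$ curvy edges. So $\mathcal T(\Sigma)$ is $(k,r-1)$-difficult and its paths lie in $\cP_b$. Thus $D_b(k)\ge r-1$, and Theorem~\ref{thm:main}(b) gives the bound.
\end{proof}

A logarithmic increase in the budget removes this effect, and gives a bound on full traces in terms of the noiseless frontier alone.

\begin{proposition}\label{prop:logL}
In chain-of-thought verification, with $a'=a+\lceil k\ln L\rceil$,
\[
M\bigl((1+\varepsilon)(k+a');a,b\bigr)\le K_\varepsilon\Bigl(a'+b+\Bigl(1+\frac b{k+1}\Bigr)D_0(k)\Bigr).
\]
\end{proposition}

\begin{proof}
Assume that $m=D_0(k)$ is finite, and use the rule of Lemma~\ref{lem:rule} for $\cP_0$. In Step~2 of Algorithm~\ref{alg:main}, keep weight $\beta w(u)$ on $u$, but place weight $\beta w(u)/L$ on each of the runs $u\circ(z,y',\rs)$ with $y'\le y$. There are at most $L$ of these, so \eqref{eq:Wup} still holds.

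In the proof of Lemma~\ref{lem:master}, now call a run clean if $h$ matches all its labels exactly, and replace $\beta^{-s(u)}$ by $(\beta/L)^{-s(u)}$ in $\Psi$. Clean runs lie in $\cP_0$. On a soundness mistake of the algorithm with $h(z)\le y$, the extension with $y'=h(z)$ contributes as much as its parent did. The other cases are unchanged. So \eqref{eq:Wlow} loses at most a factor $L^k$. Since $\ln(1/\beta)\ge1$, inequality \eqref{eq:master} holds with $a'$ in place of $a$. Now repeat the proof of Theorem~\ref{thm:main}(a) with $a'$.
\end{proof}

\subsection{Prefix Verification with a Linear Cost Objective}

Let $d=\Ldim(H)\ge1$. We use two known facts.
\begin{enumerate}
\item[(F1)] For all $k$ we have $\SCLdim(H,k)\ge d$, with equality when $k\ge d$~\cite{BBFLS}.
\item[(F2)] Call a sequence \emph{$j$-realizable} if some $h\in H$ makes at most $j$ mistakes on it. If $d<\infty$, then for each integer $j\ge0$ some randomized learner makes at most $j+E_j$ mistakes in expectation on every $j$-realizable sequence, where $E_j=O(\sqrt{jd}+d)$~\cite{FHMM}.
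\end{enumerate}
Step~3 below adapts the random-label construction of~\cite{BPS}. Step~4 uses cost-proportionate rejection sampling~\cite{ZLA}.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{Step 1: $\rho/18-\ell\le\Reg(\ell)\le O(\rho+\ell)$.} A sequence with best cost at most $\ell$ is $(\lfloor\ell/\lambda\rfloor,\ell)$-realizable. Apply Theorem~\ref{thm:main}(a) with these noise bounds, with $\varepsilon=1$, and with the $k$ that attains $\rho$. The learner's cost is at most $2\lambda k+2\ell+K_1\Phi(k)=O(\rho+\ell)$.

Conversely, a learner with regret at most $R$ has expected cost at most $\ell+R$ on $(0,\ell)$-realizable sequences. By \eqref{eq:round} with $\varepsilon=1$, some deterministic learner has cost at most $B=2(\ell+R)$ on them. It makes at most $k=\lfloor B/\lambda\rfloor$ soundness mistakes and at most $B$ mistakes in total. Theorem~\ref{thm:main}(b) gives $\rho\le\lambda k+8B\le18(\ell+R)$.

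If $d=\infty$, then $\rho=\infty$ by (F1), and we are done. From now on let $d<\infty$, and put $\mu=\min\{\ell,\sqrt{\lambda\ell d}\}$.

\emph{Step 2: $\rho\ge\mu$, and $\rho\le4\mu$ when $\ell\ge\lambda d$.} By (F1), the term for $k=0$ in the definition of $\rho$ is at least $\ell$. The term for $k\ge1$ is at least $\lambda k+\ell d/(2k)\ge\sqrt{\lambda\ell d}$. If $\ell\ge\lambda d$, then $\mu=\sqrt{\lambda\ell d}$ and $k=\lceil\sqrt{\ell d/\lambda}\rceil\ge d$. This choice gives $\rho\le\lambda k+d+\ell d/k\le4\mu$.

\emph{Step 3: $\Reg(\ell)\ge\mu/8$.} We may assume $\ell\ge1$. Put $d'=\min\{d,\ell\}$ and $n=\lfloor\ell/d'\rfloor$. Walk down a complete tree of depth $d'$ shattered by $H$. Present each node $n$ times with independent labels, each equal to $\no$ with probability $1/(1+\lambda)$. Then follow the edge of the constant prediction that was cheaper on these $n$ rounds. The constant $\no$ costs at most $n$, so a verifier realizing the path has cost at most $nd'\le\ell$.

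In each round the two predictions have the same expected cost. The expected regret to this verifier at a node is therefore $\frac12\E|\Delta|$, where $\Delta$ is the difference between the costs of the two constants. It is a sum of $n$ independent variables, each equal to $\lambda$ with probability $1/(1+\lambda)$ and to $-1$ otherwise. These have mean $0$, variance $\lambda$ and fourth moment at most $\lambda^3$. By H\"older's inequality,
\[
\E|\Delta|\ge\frac{(\E\Delta^2)^{3/2}}{(\E\Delta^4)^{1/2}}\ge\frac{(n\lambda)^{3/2}}{(n\lambda^3+3n^2\lambda^2)^{1/2}}\ge\frac12\min\{n,\sqrt{n\lambda}\}.
\]
Since $n\ge\ell/(2d')$, the total expected regret is at least $\frac18\min\{\ell,\sqrt{\lambda\ell d'}\}=\mu/8$.

\emph{Step 4: $\Reg(\ell)=O(\mu)$ when $\ell\ge\lambda d$.} Put $j=\lceil\ell/\lambda\rceil$ and take the learner of (F2). We claim that it makes at most $i+E_j$ expected mistakes on any sequence on which some $h$ makes $i\le j$ mistakes. To see this, append examples with fair random labels until $h$ has made $j$ mistakes. In each added round both $h$ and the learner err with probability $1/2$, so the learner makes $j-i$ further mistakes in expectation. Every finite truncation is $j$-realizable, so (F2) and monotone convergence give the claim.

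Now predict with a copy of this learner, but pass it only some of the examples. After each round, keep the example if its label is $\no$, and keep it independently with probability $1/\lambda$ if its label is $\yes$. Start a fresh copy whenever the examples passed to the current copy cease to be $j$-realizable. The prediction in a round is independent of that round's coin. Hence our expected cost is $\lambda$ times our expected number of mistakes on kept examples.

Let $h$ be the best verifier, and let $N$ be the number of kept examples on which it errs. Then $\lambda\,\E N$ is the cost of $h$, so $\E N\le j$. Every discarded copy received at least $j+1$ of these examples. The number $J$ of copies thus satisfies $\E J\le1+\E N/(j+1)\le2$.

Condition on the coins, which fixes the input of each copy. Apart from possibly its last example, that input is $j$-realizable. By the claim, the expected number of mistakes on kept examples is at most $N+J(E_j+1)$. The regret is therefore at most $2\lambda(E_j+1)$. This is $O(\sqrt{\lambda\ell d})$, because $d\le j\le2\ell/\lambda$.

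\emph{Conclusion.} For $\ell\ge\lambda d$, Steps~2--4 show that $\Reg(\ell)$ and $\rho$ are both $\Theta(\mu)$. For $\ell<\lambda d$ we have $\mu=\ell$. Steps~1 and~2 then give $\Reg(\ell)=O(\rho)$, and Steps~1 and~3 give $\rho\le18(\ell+\Reg(\ell))\le162\,\Reg(\ell)$.
\end{proof}

\section{Improving Weak Generators with a Misspecified Class}\label{sec:amplify}

Let $\mathcal D$ be a distribution on problems and $H$ a class of prefix verifiers. Let $\cO$ be an arbitrary labeling of prefixes, which defines the correct steps and need not belong to $H$. We assume that all events below are measurable. A prefix is \emph{admissible} if $\cO$ accepts all of its steps before the last.

\begin{definition}
A verifier $h$ is \emph{unsound on $x$} if it accepts some admissible prefix for $x$ that $\cO$ rejects. It is \emph{incomplete on $x$} if it rejects some admissible prefix for $x$ that $\cO$ accepts. It is \emph{$(\eta_s,\eta_c)$-accurate} if these events have probability at most $\eta_s$ and $\eta_c$, respectively, for $x\sim\mathcal D$.
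\end{definition}

We use the wrapper of~\cite{BBFLS}. Given a verifier $g$ and finitely many generators, it builds a trace one step at a time. In each attempt, every generator proposes a next step and $g$ labels the proposals. The first accepted proposal is appended. The wrapper abstains if $\lceil\alpha^{-1}\ln(L/\delta)\rceil$ attempts at one step all fail, where $\delta\in(0,1)$. A generator may depend on all earlier proposals and verdicts for the current problem.

The generators are \emph{$(\alpha,\gamma)$-good} if the following holds on a set of problems of probability at least $\gamma$. Whenever the trace is unfinished and all verdicts so far agree with $\cO$, some generator proposes a correct step with probability at least $\alpha$. By a union bound over the $L$ steps, the wrapper run with $\cO$ itself then abstains with probability at most $1-\gamma+\delta$.

\begin{theorem}\label{thm:amplify}
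Suppose that the generators are $(\alpha,\gamma)$-good, that $H$ contains an $(\eta_s,\eta_c)$-accurate verifier, and that $m=\SCLdim(H,k)<\infty$. Let $\epsilon_s>0$ satisfy $\epsilon_s\ge\eta_s$, and let $\epsilon_c\ge\max\{\epsilon_s,\eta_c\}$. Using queries to $\cO$ on
\[
T=\Bigl\lceil\frac{k}{\epsilon_s}+\Bigl(1+\frac{\eta_c}{\epsilon_s}\Bigr)\frac{m}{\epsilon_c}\Bigr\rceil
\]
problems drawn from $\mathcal D$, one can learn a verifier with which the wrapper
\begin{enumerate}
\item outputs an incorrect trace with probability at most $6\epsilon_s$, and
\item abstains with probability at most $1-\gamma+\delta+700\epsilon_c$.
\end{enumerate}
The probabilities are over the training, a fresh problem from $\mathcal D$, and the generators.
\end{theorem}

\begin{proof}
\emph{Training.} Let $A$ be the rule of Lemma~\ref{lem:rule} for $\cP_0$. With two labels, every $\rs$-record of an $A$-run has label $\no$. So an $A$-run in $\cP_b$ also lies in $\cP_0$, and Lemma~\ref{lem:master} applies to $A$ for every $b$. Put $n=\epsilon_sT$ and use Algorithm~\ref{alg:main} with
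\[
\beta=\frac19,\qquad p=\frac{n}{2(\eta_cT+n)},\qquad1-q=\frac{n}{2(m+n)}.
\]

As in~\cite{RGB,BBFLS}, we train on the learner's own executions. For $t=1,\dots,T$, let $g_t$ be the algorithm's current predictor. Draw $x_t\sim\mathcal D$, run the wrapper with $g_t$, and pass at most one example to the algorithm.
\begin{itemize}
\item If the wrapper appended an incorrect step, pass the first prefix at which it did so, with label $\no$. This prefix is admissible, and the algorithm makes a soundness mistake on it.
\item Otherwise all queried prefixes are admissible. If $g_t$ and $\cO$ disagree on any of them, pass one such prefix with its label under $\cO$. The algorithm makes a mistake on it.
\end{itemize}
Output $g_t$ for a uniformly random $t$.

\emph{Reduction to mistake counts.} The problem $x_t$ is independent of $g_t$. If the wrapper outputs an incorrect trace in round $t$, the algorithm makes a soundness mistake in that round. If the algorithm makes no mistake in round $t$, the execution coincides with the one that $\cO$ would produce with the same generator randomness. So the probability of an incorrect trace is at most $\E S/T$, and the probability of abstaining is at most $1-\gamma+\delta+\E[S+C]/T$.

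\emph{Bounding the counts.} Let $a$ and $b$ be the random numbers of soundness and completeness mistakes of the accurate verifier on the examples passed. Each problem contributes at most one example, and that example is admissible. Hence $\E a\le\eta_sT\le n$ and $\E b\le\eta_cT$. Also $k\le n$. Taking expectations in \eqref{eq:master} gives
\[
(\ln3)\,\E S+\frac{p(1-q)}9\,\E C\le(4\ln3+2)\,n\le6.4\,n.
\]
It follows that $\E S\le6\epsilon_sT$, and that
\[
\E C\le231\Bigl(1+\frac{\eta_c}{\epsilon_s}\Bigr)(m+n)\le231\,(\epsilon_c+\epsilon_s+\eta_c)\,T\le693\,\epsilon_cT.
\]
Both claims follow, since $\epsilon_s\le\epsilon_c$.
\end{proof}

\section{Conclusions and Future Research}\label{sec:conclusion}

Separate control of soundness and completeness is possible without realizability, and the two kinds of noise act differently. The comparator's soundness mistakes shift the budget by $a$. Its completeness mistakes multiply the cost of learning by $1+b/(k+1)$, and on full traces they also make reported error locations less informative. Up to constant factors, these effects and the additive term $a+b$ account for the whole frontier of every class at budgets of at least $2a$.

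\paragraph{Open questions.} Our learners are tuned using bounds on the noise. It would be useful to know which tradeoffs remain achievable when these bounds are unknown. Algorithm~\ref{alg:main} may keep exponentially many copies, and we do not know whether polynomially many suffice. Theorem~\ref{thm:regret} covers prefixes only, and the optimal cost-sensitive regret on full traces remains open. Finally, Theorem~\ref{thm:amplify} bounds the error rates on average over training, whereas the realizable guarantee of~\cite{BBFLS} holds with high probability. We have not shown that its sample size is optimal.

\end{document}
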